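# How Adaptive Can a Single Model Be? Tight Interval Regret for Online Meta-Learning with Smooth, Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The fairness-aware meta-learner FairSAOML re-initializes its experts from one shared parameter and gives them different step sizes. We determine how adaptive such a design can be. Call a learner *single-model* if it computes its next parameter from its current parameter and the current task by gradient operations, with scalar coefficients that may depend on the whole history.

We consider smooth, strongly convex losses with bounded gradients and fixed condition number, under time-invariant convex fairness constraints. The optimal worst-case regret over intervals of a horizon $T$ is:

- $\Theta(T^{1/3})$ for deterministic single-model learners, on bounded domains in dimension $d\ge3$;
- $\Theta(\log^2T)$ for randomized ones against an oblivious adversary, where the lower bound needs $d\ge T^{\Omega(1)}$.

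In the second setting, regret $O(\sqrt\tau\log T)$ on all intervals of every length $\tau$ is attainable, but the rate $O(\sqrt{\tau\log T})$ stated for FairSAOML is not. Both upper bounds are achieved by projected gradient descent with a suitable step-size rule. When the fair domain is a linear subspace, the randomized rule stores only $O(\log^2T)$ numbers besides the model and its current gradient.

## 1 Introduction

A lender that updates a scoring model after each batch of applications faces two demands. It should react quickly when the population changes, and it should not discard a well-trained model because of a short disturbance. Strongly adaptive regret [4] expresses both by comparing the learner with the best fixed model on every time interval.

The standard solution is an ensemble of models of different ages [3, 4, 5]. Young models react to changes, and old ones remain available after a false alarm. Zhao et al. [1, 2] bring this idea to fairness-aware meta-learning with one modification. In their algorithm FairSAOML, an expert starts from the current meta-parameter whenever it is activated, and the length of its interval sets its step size. They state a loss regret of $O(\sqrt{\tau\log T})$ for smooth, strongly convex tasks.

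This design raises a basic question: can control of the step size replace an ensemble? A single model that follows a change cannot return to its old position when the change reverts. It has to learn that position again.

In this paper we answer the question with matching bounds, for smooth, strongly convex losses and fixed constraints. The contributions are as follows.

- We give a deterministic step-size rule with regret $O(T^{1/3})$ on every interval, for bounded domains. In dimension at least three, no deterministic single-model learner has a better rate.
- We give a randomized rule with regret $O(\log^2T)$ on every interval against an oblivious adversary. On subspace domains it stores one model and $O(\log^2T)$ further numbers. The earlier algorithms we know with this regret keep at least order $\log T$ models.
- We prove that $\log^2T$ is optimal for single-model learners in polynomially large dimension, however much memory and computation go into choosing the coefficients. Ensembles achieve $O(\log T)$, so they are strictly more powerful.

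## 2 Related Work

**Changing environments in online learning.** For strongly convex losses, Hazan and Seshadhri [3] obtain interval regret $O(\log T)$ with $T$ experts and $O(\log^2T)$ with $O(\log T)$ experts. Zhang et al. [6] interpolate between these results. Lu and Hazan [7] use $O(\varepsilon^{-1}\log\log T)$ experts for regret $O(\varepsilon^{-1}\tau^\varepsilon\log T)$, and prove a limitation of their look-back analysis. Recent strongly adaptive methods also use ensembles [8, 9]. For a single trajectory, the analysis of [10] with a constant step size gives $O(\sqrt T)$.

**Step-size control and restarts.** Adjusting a step size from the observed trajectory goes back to Kesten [12] and to Trigg and Leach [13]. Our drift tests resemble the distance diagnostic of Pesme et al. [14]. Adaptive restarts give optimal dynamic regret in stochastic models [15], and Wei and Luo [16] detect changes by launching fresh learners at random. Our alarm weights are related to the Shiryaev–Roberts statistic [17] and to randomized rent-or-buy thresholds [18]. Sherman and Koren [19] separate oblivious from adaptive adversaries under a different restriction, a switching budget. Span arguments for first-order lower bounds are classical [21].

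**Online meta-learning.** Finn et al. [11] show that a small adaptation step preserves smoothness and strong convexity when the Hessian is Lipschitz. The analysis in [1] relies on the same property. We place our assumptions directly on the loss after adaptation.

## 3 Preliminaries

### 3.1 Notations

Let $T\ge3$ be known, $[T]=\{1,\dots,T\}$ and $[a,b)=\{a,\dots,b-1\}$. Norms are Euclidean, $\Pi_\Theta$ is the projection onto $\Theta$, and $[x]_+=\max\{x,0\}$. The ball $\mathcal B\subset\mathbb R^d$ has center $0$ and radius $S$.

### 3.2 Fairness-Aware Constraints

As in Assumption 1 of [1], the fair domain is a fixed set
$$\Theta=\{\theta:g_i(\theta)\le0,\ i\in[m]\}$$
with convex $g_i$. For a linear score, the parity constraint of [1] has the form $g_i(\theta)=|\langle\phi_i,\theta\rangle|-\epsilon$. Exact parity, $\epsilon=0$, makes $\Theta$ a linear subspace.

### 3.3 Fairness-Aware Online Learning

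Each round $t\in[T]$ has three steps.

- **Step 1:** The learner chooses $\theta_t$.
- **Step 2:** The adversary reveals a task with loss $f_t$.
- **Step 3:** The learner pays $f_t(\theta_t)$ and incurs the constraint values $g_i(\theta_t)$.

A fixed base learner $\mathcal G_t$ is absorbed into $f_t$ by composition. An *oblivious* adversary fixes all tasks in advance. An *adaptive* adversary may choose $f_t$ after seeing $\theta_t$.

For an interval $I\subseteq[T]$, put
$$\mathrm{Reg}(I)=\sum_{t\in I}f_t(\theta_t)-\min_{u\in\Theta}\sum_{t\in I}f_t(u),\qquad \mathrm{FairSAR}(T,\tau)=\max_{|I|=\tau}\mathrm{Reg}(I).$$

## 4 Methodology

### 4.1 Settings and Problem Formulation

**Definition 1 (Single-model learner).** The learner starts at $\theta_1=0$. After task $t$ it builds a finite list of vectors that begins with $\theta_t$ and ends with $\theta_{t+1}$. Each new entry is one of the following:

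- a linear combination of earlier entries;
- a gradient or Hessian-vector product of $f_t$ or some $g_i$, formed from earlier entries;
- the projection of an earlier entry onto $\Theta$ or $\mathcal B$.

All choices and coefficients may depend arbitrarily on $f_1,\dots,f_t$ and on random bits.

Expert weights, dual variables and multiple inner steps are all allowed. FairSAOML is single-model when read as in its meta-level problem, Eq. (8) of [1], and its analysis. There the active experts start from the meta-parameter and use the current loss, and the terms of the sleeping experts do not depend on the meta-parameter. A variant that replays old tasks, or adds gradients taken at sleeping experts' parameters, is outside Definition 1.

We describe our algorithms in units where the strong convexity $\mu$ and the gradient bound $G$ equal $1$. This amounts to multiplying parameters by $\mu/G$ and losses by $\mu/G^2$. The smoothness $\beta$ becomes the condition number $\kappa=\beta/\mu$. Both algorithms use the update
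$$\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\frac{2}{n_t+1}h_t\Big),\qquad h_t=\nabla f_t(\theta_t),\tag{1}$$
and control only the real number $n_t$.

### 4.2 A Deterministic Rule

The first rule compares the model with a running average $y$ of its past values.

**Algorithm 1** (parameter $N\ge2$). Start with $\theta_1=y=0$ and $n=1$. In round $t$:

1. Apply (1) with $n_t=n$.
2. Set $y\leftarrow(ny+\theta_t)/(n+1)$, and then $n\leftarrow n+1$.
3. While $n\|\theta_{t+1}-y\|^2\ge16$ or $n>N$, set $n\leftarrow n/2$.

Each halving adds a constant to the future regret. If the model and its average are far apart, every comparator is far from one of them, and strong convexity pays for the halving.

### 4.3 Runs and Monitors

A *run* from time $s$ is the trajectory of (1) with $n_t=\kappa+t-s$. Along a run, define
$$r_t(v)=\langle h_t,\theta_t-v\rangle-\tfrac12\|\theta_t-v\|^2,\qquad r_J(v)=\sum_{t\in J}r_t(v),$$
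$$R(a,t)=\max_{v\in\Theta}r_{[a,t)}(v),\qquad R^*(a,t)=\max_{a\le t'\le t}R(a,t'),\qquad D_t=\sum_{j=s}^{t-1}\|\theta_j-\theta_t\|^2 .$$
Here $R(a,t)$ is an observable upper bound on the regret over $[a,t)$, with $R(a,a)=0$. The quantity $D_t$ measures drift.

We use the following constants, which are not optimized:
$$L=\kappa+\ln(T+1),\quad W=10L,\quad K=\lceil2\log_2T\rceil,$$
$$c_0=7000,\quad w=71c_0\kappa^2W,\quad w'=7c_0\kappa Kw .$$

**Definition 2 (Valid monitors).** Estimates $\hat D_t$ and $\hat R(a,t)$, for $s\le a<t$, are *valid* if they are available at the start of round $t$ and satisfy:

1. $D_t\le\hat D_t\le2D_t$;
2. $R^*(a,t)\le\hat R(a,t)\le c_0(R^*(a,t)+W)$ whenever $D_j\le16W$ for all $j\le t$.

The exact values $\hat D=D$ and $\hat R=R^*$ are valid. Appendix C.3 constructs monitors with small memory.

### 4.4 A Randomized Rule

**Algorithm 2.** Start at $\theta_1=0$ and alternate *watch* epochs with *probe* epochs, beginning with a watch. An epoch that starts at time $s$ follows the run from the current model. If it stops at time $t$, round $t$ belongs to the next epoch. It stops at the first $t>s$ at which an applicable rule fires.

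1. **Drift rule (all epochs).** Stop if $\hat D_t\ge16W$.
2. **Random rule (watch epochs).** At time $s$, draw $U$ uniformly from $(0,1]$. For $a>s$, let $\mathrm{al}(a)$ be the first $t>a$ with $\hat R(a,t)\ge w$, if there is one. Define
$$\pi_t=2^{-K}+2\sum_{a:\ \mathrm{al}(a)=t}\pi_a,\qquad P_t=\sum_{s<j\le t}\pi_j.\tag{2}$$
Stop if $P_t\ge U$.
3. **Emergency rule (probe epochs).** Stop if $\hat R(a,t)\ge w'$ for some $a\in[s,t)$.

An alarm at time $\mathrm{al}(a)$ indicates that a reset at time $a$ would have been profitable. Equation (2) then allows twice as much probability for a reset now. Thus a constant fraction of the reset probability falls on profitable times. Sustained regret doubles the probability repeatedly and forces a reset after $K$ alarms. The probe has a higher threshold so that a profitable reset is not interrupted.

## 5 Analysis

**Assumption 1 (Convex domain).** $\Theta$ is closed, convex and contains $0$.

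**Assumption 2 (Curvature).** Each $f_t$ is $\mu$-strongly convex and $\beta$-smooth on $\Theta$.

**Assumption 3 (Bounded gradients).** $\|\nabla f_t\|\le G$ on $\Theta\cap\mathcal B$. In addition, one of the following holds:

- (i) $\Theta\subseteq\mathcal B$;
- (ii) Assumption 2 holds on all of $\mathbb R^d$, and $\|\nabla f_t(0)\|\le\mu S$ for all $t$.

Case (i) is the bounded setting of [1], and case (ii) permits subspaces. The constants $\mu,\beta,G$ are known. Proofs are in the appendices.

**Theorem 1.** *Under Assumptions 1–3, case (i), Algorithm 1 satisfies, against any adversary and for every interval $I$,*
$$\mathrm{Reg}(I)\le\frac{G^2}{\mu}\Big(25\sqrt N+\frac{3|I|}{N}\Big).$$
*For $N=T^{2/3}$ this is at most $28G^2T^{1/3}/\mu$. Smoothness is not needed.*

**Theorem 2.** *Let Assumptions 1–3 hold, let the adversary be oblivious, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 with exact monitors satisfies*
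$$\max_I\mathrm{Reg}(I)=O\Big(\frac{G^2}{\mu}\,\kappa^3(\kappa+\log T)\log\frac T\delta\Big).$$
*If $\Theta$ is a linear subspace, the same guarantee holds for an implementation that stores $O(\log T\log(T/\delta))$ numbers besides the model and the current gradient.*

For the lower bounds, a *quadratic task* is $f_t(\theta)=\frac12\|\theta-z_t\|^2$ with $\|z_t\|\le2$. The domain is either $\mathbb R^d$ or the ball given by $g(\theta)=\|\theta\|^2-4\le0$. Assumptions 1–3 hold with $\mu=\beta=1$, $S=2$ and $G=4$. The learner is allowed to violate the constraint freely.

**Theorem 3.** *Let $d\ge3$ and $\tau\in[T]$. Against any single-model learner, an adaptive adversary using quadratic tasks can force*
$$\mathrm{FairSAR}(T,\tau)\ge\frac\tau4\qquad\text{or}\qquad\mathrm{Reg}([T])\ge\frac14\Big\lfloor\frac{T}{73\tau^2}\Big\rfloor .$$
*In particular, it can force $\max_I\mathrm{Reg}(I)=\Omega(T^{1/3})$. For a deterministic learner, the tasks can be fixed in advance.*

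**Theorem 4.** *Let $T$ exceed an absolute constant, let $d\ge T+2$, and let $\tau$ be an integer with $1\le\tau\le(\ln T)^2/2560$. For every randomized single-model learner, there is a fixed sequence of quadratic tasks on which*
$$\mathbb E\,\mathrm{Reg}(I)\ge\frac\tau4\ \text{ for some $I$ of length $\tau$},\qquad\text{or}\qquad\mathbb E\,\mathrm{Reg}([T])\ge T^{2/3}.$$

**Table 1.** Interval regret for strongly convex losses, with problem constants suppressed.

| Method | Models | Regret on every interval | Single-model lower bound |
|---|---|---|---|
| FLH [3] | $T$ | $O(\log T)$ | – |
| Pruned FLH [3] | $O(\log T)$ | $O(\log^2T)$ | – |
| Lu and Hazan [7] | $O(\varepsilon^{-1}\log\log T)$ | $O(\varepsilon^{-1}\tau^\varepsilon\log T)$ | – |
| Constant step [10] | 1 | $O(\sqrt T)$ | – |
| Algorithm 1 | 1 | $O(T^{1/3})$ | $\Omega(T^{1/3})$ for $d\ge3$ |
| Algorithm 2 (smooth, oblivious) | 1 | $O(\log^2T)$ | $\Omega(\log^2T)$ for $d\ge T^{\Omega(1)}$ |

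**Discussion of the bounds.** Taking $\tau$ to be a large constant times $\sqrt N$ in Theorem 3 shows that the trade-off between the two terms of Theorem 1 is optimal.

Theorem 4 with the largest allowed $\tau$ gives the lower bound $\Omega(\log^2T)$. It also shows that a guarantee $\rho\sqrt\tau$ for all lengths requires $\rho=\Omega(\log T)$. Applying it to the first $\min\{T,d-2\}$ rounds extends both conclusions to $d\ge T^{\Omega(1)}$. Theorem 2 with $\delta=1/T$ matches both, since $\min\{\tau,\log^2T\}\le\sqrt\tau\log T$.

**Consequences for FairSAOML.** The quadratic tasks on the ball satisfy the assumptions of [1]. A base learner that takes $k$ gradient steps of size $\alpha\in(0,1)$ multiplies each of these losses by $(1-\alpha)^{2k}$, so the lower bounds persist after adaptation.

A bound $O(\sqrt{\tau\log T})$ is below $\tau/4$ for some $\tau=O(\log T)$. Theorem 3 then forces regret $\Omega(T/\log^2T)$ on the whole horizon. Hence the loss bound in Theorem 1 of [1] cannot hold for FairSAOML under the reading in Section 4.1.

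**Fairness.** Both algorithms project onto $\Theta$, so $g_i(\theta_t)\le0$ in every round. The adapted model is also fair if $\mathcal G_t$ maps $\Theta$ into itself. We do not treat time-varying constraints, and unlike [1] we do not relax the projection.

**Complexity.** Algorithm 1 uses one gradient, one projection and $O(d)$ further operations per round. It keeps one auxiliary vector. With exact monitors, Algorithm 2 stores the history of the current epoch and computes up to $O(t)$ projections in round $t$. Our small-memory guarantee is for subspaces only.

## 6 Conclusion

For smooth, strongly convex losses, a single model can achieve interval regret of order $T^{1/3}$ deterministically, and of order $\log^2T$ with randomized step sizes against an oblivious adversary. Both rates are optimal for single-model learners, the second in high dimension. The optimal dependence on the condition number remains open, as do the randomized rate in low dimension and small-memory monitors for general domains.

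## A Basic Estimates

Appendices A–C use the normalization $\mu=G=1$. Let $\Theta_0=\Theta\cap\mathcal B$. Its diameter is at most $2$, because $\|x-y\|\le\|\nabla f_t(x)-\nabla f_t(y)\|\le2$ on $\Theta_0$.

**Lemma 1.** *Every run started in $\Theta_0$ stays there. The minimizer of $\sum_{t\in I}f_t$ over $\Theta$ lies in $\Theta_0$.*

*Proof.* Only case (ii) needs proof. For $\eta\le2/(1+\kappa)$, the map $x\mapsto x-\eta\nabla f_t(x)$ is $(1-\eta)$-Lipschitz. Hence
$$\|x-\eta\nabla f_t(x)\|\le(1-\eta)\|x\|+\eta S .$$
The steps of a run are this small, and projection onto $\Theta\ni0$ does not increase the norm.

If $u$ minimizes $F=\sum_{t\in I}f_t$ over $\Theta$, then $\langle\nabla F(u),u\rangle\le0$. Therefore $|I|\|u\|^2\le\langle\nabla F(u)-\nabla F(0),u\rangle\le|I|S\|u\|$. ∎

For $v\in\Theta$, strong convexity and smoothness give
$$r_t(v)-\frac\kappa2\|\theta_t-v\|^2\ \le\ f_t(\theta_t)-f_t(v)\ \le\ r_t(v)\ \le\ \frac12 .\tag{3}$$
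Only the first inequality uses smoothness.

**Lemma 2.** *For the update (1) and $v\in\Theta$,*
$$r_t(v)=\frac{n_t}4\|\theta_t-v\|^2-\frac{n_t+1}4\|\theta_{t+1}-v\|^2+\frac1{n_t+1}-\sigma_t(v),\tag{4}$$
*where $\sigma_t(v)\ge\frac14\|\theta_t-v\|^2$. If $\Theta$ is a subspace, then also $\sigma_t(v)\le\frac14\|\theta_t-v\|^2+\frac1{n_t+1}$.*

*Proof.* Define $\sigma_t$ by (4), and let $\eta=2/(n_t+1)$. The lower bound follows by rearranging
$$\|\theta_{t+1}-v\|^2\le\|\theta_t-v\|^2-2\eta\langle h_t,\theta_t-v\rangle+\eta^2 .$$
On a subspace this is an equality with last term $\eta^2\|\Pi_\Theta h_t\|^2\ge0$, which gives the upper bound. ∎

## B Proof of Theorem 1

Fix $u\in\Theta$. For a state $(\theta,y,n)$ put
$$X=\sqrt n\,\|\theta-u\|,\qquad Y=\sqrt n\,\|y-u\|,\qquad Z=\sqrt n\,\|\theta-y\|,$$
$$\Phi=\tfrac14(X^2+Y^2)-\tfrac12[Y-8]_+^2 .$$
Note that $|X-Y|\le Z\le X+Y$. Since $y\in\Theta$, the condition $Z\ge4$ requires $n\ge4$. So every round starts with $Z<4$ and $1\le n\le N$.

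*Steps 1 and 2.* Primes denote the state after these steps. By convexity, $Y'^2\le Y^2+\|\theta-u\|^2$. If $Y\ge8$, then $\|y-u\|\ge2\|\theta-y\|$, and
$$Y'^2\ge(n+1)\|y-u\|^2-2\|y-u\|\|\theta-y\|\ge Y^2 .$$
Thus $[Y'-8]_+\ge[Y-8]_+$ in all cases. Combining these facts with (4) and $\frac1{n+1}\le\ln\frac{n+1}n$ gives
$$r_t(u)\le(\Phi-\ln n)-(\Phi'-\ln n').\tag{5}$$
Also $\theta'-y'=\frac n{n+1}(\theta-y)+(\theta'-\theta)$ and $\|\theta'-\theta\|\le\frac2{n+1}$. Hence $Z\le6$ in every state, including those within step 3.

*Step 3.* Scale $(X,Y,Z)$ by $\lambda\in(0,1]$, and write $X_\lambda,Y_\lambda,Z_\lambda,\Phi_\lambda$ for the resulting values. Then
$$\lambda\frac{d\Phi_\lambda}{d\lambda}=\tfrac12(X_\lambda^2+Y_\lambda^2)-Y_\lambda[Y_\lambda-8]_+\ \ge\ \tfrac14Z_\lambda^2 .$$
For $Y_\lambda\le8$, this follows from $X_\lambda+Y_\lambda\ge Z_\lambda$. For $Y_\lambda>8$, the middle expression equals
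$$\tfrac12(X_\lambda^2-Y_\lambda^2)+8Y_\lambda\ge(8-Z_\lambda)Y_\lambda\ge16\ge\tfrac14Z_\lambda^2 .$$
Integrating from $0$ shows that $\Phi\ge0$. Integrating from $1/\sqrt2$ shows that a halving lowers $\Phi$ by at least $Z^2/16$.

A halving with $Z\ge4$ therefore does not increase $\Phi-\ln n$. Any other halving increases it by at most $\ln2$ and requires $n>N$. Two such halvings are at least $(N-1)/2\ge N/4$ rounds apart.

*Summation.* At the start of a round,
$$\Phi=\tfrac14(X^2-Y^2)+\tfrac12\big(Y^2-[Y-8]_+^2\big)\le\tfrac14(2YZ+Z^2)+8Y\le20\sqrt N+4 .$$
Summing (5) over $I$ and using (3),
$$\mathrm{Reg}(I)\le20\sqrt N+4+\ln N+\Big(1+\frac{4|I|}N\Big)\ln2\le25\sqrt N+\frac{3|I|}N.\qquad∎$$

## C Proof of Theorem 2

The losses are fixed in advance, so a run is determined by its starting time and point. We consider each run up to time $T+1$, including the part after its epoch has stopped. In C.1 and C.2 all monitors are assumed valid.

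### C.1 Properties of Runs

For a run from $s$, let
$$\Psi_t(v)=\frac{n_t}4\|\theta_t-v\|^2,\qquad M_t(v)=\sum_{j=s}^{t-1}\sigma_j(v).$$
Summing (4) gives
$$r_{[a,b)}(v)=\Psi_a(v)-\Psi_b(v)-\big(M_b(v)-M_a(v)\big)+\lambda_{a,b},\qquad0\le\lambda_{a,b}\le\ln(T+1).\tag{6}$$
For $u\in\Theta_0$ we have $\Psi_s(u)\le\kappa$, so
$$r_{[s,t)}(u)\le L-\Psi_t(u)-M_t(u).\tag{7}$$

The maximizer in $R(s,t)$ is the projection of the average of the points $\theta_j-h_j$, $j\in[s,t)$. It is within distance $3$ of $\theta_s$. Therefore (6) also gives
$$R(s,t)\le3L\le W.\tag{8}$$

The *deadline* $\bar t$ of a watch run is the first time at which $\hat D_t\ge16W$ or $P_t\ge1$. Put $\bar t=\infty$ if there is none. The epoch stops no later than $\bar t$.

**Lemma 3.** *In a watch run, $R(a,t)\le2Kw$ whenever $s\le a\le t\le\bar t$. Every interval $[a,t)$ inside a probe epoch has $R(a,t)\le w'+\frac12$.*

*Proof.* The function $R$ is subadditive over adjacent intervals, and it is at most $\frac12$ on one round.

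First let $s<a\le t<\bar t$. Follow the chain $a_0=a$, $a_{i+1}=\mathrm{al}(a_i)$ while it stays at or below $t$. By (2), $\pi_{a_i}\ge2^{i-K}$. Since $P_t<1$, the chain has at most $K$ points and cuts $[a,t)$ into at most $K$ pieces.

No alarm for $a_i$ occurs before $a_{i+1}$, so validity bounds $R$ on each piece by $w+\frac12$. Allowing one extra round at each end gives $K(w+\frac12)+1\le2Kw$.

In a probe, neither rule has fired one round before $t$. This gives the second claim. ∎

Fix $u\in\Theta_0$. Call a run *quiet at $t$* if $M_t(u)<W$ and $\hat D_j<16W$ for all $j\le t$. A run that is quiet at $t$ is quiet at all earlier times.

**Lemma 4.**

*(a) If $[s,t)$ is an initial part of an epoch, possibly all of it, and the run is not quiet at $t$, then $r_{[s,t)}(u)\le L-W$.*

*(b) If a run is quiet at $t$, every interval $J\subseteq[s,t)$ satisfies $\sum_{j\in J}\|\theta_j-u\|^2\le4W$ and $|r_J(u)|\le12W$.*

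*Proof.* (a) Either $M_t(u)\ge W$, or the drift rule fires exactly at $t$. In the second case,
$$8W\le D_t\le2\sum_{j=s}^{t-1}\|\theta_j-u\|^2+2(t-s)\|\theta_t-u\|^2\le8M_t(u)+8\Psi_t(u).$$
In both cases (7) gives the claim.

(b) The first bound follows from Lemma 2. For $j\le t$ we have $(j-s)\|\theta_j-u\|^2\le2D_j+8M_j(u)\le40W$. Hence $\Psi_j(u)\le\kappa+10W$, and (6) gives the second bound. ∎

The next lemma transfers evidence of regret between two runs on the same losses. This is where smoothness is needed.

**Lemma 5.** *Suppose two runs start no later than $a$ and are both quiet at $b>a$. Mark the quantities of the second run by primes. Then*
$$R'(a,b)\le3\kappa R(a,b)+66\kappa^2W .$$

*Proof.* Let $J=[a,b)$ and $F=\sum_{j\in J}f_j$. Let $v$ attain $R'(a,b)$, and put $v_\alpha=u+\alpha(v-u)$ with $\alpha=1/(3\kappa)$. Since $r'_J$ is quadratic,
$$r'_J(v_\alpha)-r'_J(u)=\alpha\big(R'(a,b)-r'_J(u)\big)+\frac{\alpha(1-\alpha)}2|J|\|v-u\|^2 .$$
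By Lemma 4(b),
$$\frac\kappa2\sum_{j\in J}\|\theta'_j-v_\alpha\|^2\le4\kappa W+\kappa\alpha^2|J|\|v-u\|^2 .$$
As $\kappa\alpha\le(1-\alpha)/2$, applying (3) along the second run gives
$$F(u)-F(v_\alpha)\ge\alpha\big(R'(a,b)-12W\big)-4\kappa W .$$
Applying (3) along the first run gives
$$F(u)-F(v_\alpha)\le r_J(v_\alpha)-r_J(u)+2\kappa W\le R(a,b)+12W+2\kappa W .$$
Combining the last two inequalities proves the lemma. ∎

**Lemma 6.** *Suppose a watch run has $\mathrm{al}(a)=b\le\bar t$ and is quiet at $b$. Suppose its epoch stops at $a$, and let $t$ be the minimum of $b$ and the stopping time of the following probe. Then the probe run is not quiet at $t$.*

*Proof.* Assume that it is quiet at $t$, and mark its quantities by primes.

Suppose $t=b$. By (8), the probe has $R'(a,t')\le W$ for all $t'\le b$. Lemma 5, with the two runs exchanged, gives $R^*(a,b)\le69\kappa^2W$ for the watch run. Then $\hat R(a,b)\le70c_0\kappa^2W<w$, which contradicts $\mathrm{al}(a)=b$.

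Suppose $t<b$. Then the probe stopped at $t$ by the emergency rule. But Lemmas 3 and 5 bound $R'$ by $6\kappa Kw+66\kappa^2W$ on every subinterval of $[a,t)$. Every value tested by that rule is therefore at most $c_0(6\kappa Kw+67\kappa^2W)<w'$, a contradiction. ∎

### C.2 Regret on an Interval

Fix $I=[t_1,t_2)$, and let $u$ minimize $\sum_{t\in I}f_t$ over $\Theta$. This point is deterministic and lies in $\Theta_0$.

A *cycle* is a watch epoch together with the next probe. Consider a cycle that starts at $s\in I$, and cut its epochs at $t_2$. Call it *paid* if one of its cut epochs ends at a time when its run is not quiet.

By (3), (7) and Lemma 4(a), the cut cycle has regret at most $2L$ against $u$. If it is paid, its regret is at most $2L-W=-8L$. Let $\zeta$ be the stopping time of its watch epoch.

**Lemma 7.** *Conditionally on the history before the cycle,*
$$\Pr(\zeta\le t_2\text{ and the cycle is unpaid})\le2\Pr(\text{the cycle is paid})+\frac1T .$$

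*Proof.* Condition also on the monitors of the watch run. This fixes $\bar t$ and all the $\pi_j$, while $U$ remains uniform.

Let $Q$ be the set of times $b\in(s,\min\{\bar t,t_2\}]$ at which the watch run is quiet. The event on the left implies $\zeta\in Q$.

For $a<\bar t$ we have $\Pr(\zeta=a)=\pi_a$. If $\bar t\in Q$, the drift rule does not fire at $\bar t$, so $P_{\bar t}\ge1$ and $\Pr(\zeta=\bar t)=1-P_{\bar t-1}\le\pi_{\bar t}$. Hence, by (2),
$$\Pr(\zeta\in Q)\le\sum_{b\in Q}\pi_b\le T2^{-K}+2\sum_{a:\ \mathrm{al}(a)\in Q}\pi_a .$$
Each $a$ in the last sum is smaller than $\bar t$. By Lemma 6, the event $\zeta=a$ makes the cycle paid. These events are disjoint, so the last sum is at most $\Pr(\text{paid})$. Finally, $T2^{-K}\le1/T$. ∎

We now prove the regret bound. Give a cycle that starts in $I$ the score
$$V=\begin{cases}-4&\text{if it is paid},\\ 1&\text{if it is unpaid and }\zeta\le t_2,\\ 0&\text{otherwise.}\end{cases}$$
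Only the last such cycle can have score $0$. Their total regret against $u$ within $I$ is thus at most $2L(1+\sum V)$.

Since $(5/4)^{-4}<\frac12$, Lemma 7 gives
$$\mathbb E\big[(5/4)^V\mid\text{past}\big]\le1+\frac1{4T}.$$
There are at most $T$ cycles, so $\mathbb E\,(5/4)^{\sum V}\le2$. By Markov's inequality, $\sum V\le\log_{5/4}(4T^2/\delta)$ except with probability $\delta/(2T^2)$.

The rest of $I$ lies in a single earlier cycle. By Lemma 3 it contributes at most $2Kw+w'+\frac12$. A union bound over intervals shows that, with probability at least $1-\delta/2$,
$$\max_I\mathrm{Reg}(I)\le2Kw+w'+\tfrac12+2L\Big(1+\log_{5/4}\frac{4T^2}\delta\Big)=O\Big(\kappa^3L\log\frac T\delta\Big).$$

### C.3 Monitors with Small Memory

Let $\Theta$ be a subspace, and replace $h_t$ by $\Pi_\Theta h_t$. This changes neither the iterates nor the restriction of $r_t$ to $\Theta$. Put
$$H(a,t)=\sum_{j=a}^{t-1}h_j,\qquad E(a,t)=\frac{\|H(a,t)\|^2}{t-a}.$$

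**Lemma 8.** *If $D_j\le16W$ for all $j\le t$, then $R(a,t)\le E(a,t)+33W$ and $E(a,t)\le4R(a,t)+48W$.*

*Proof.* Let $J=[a,t)$ and $B=\sum_{j\in J}(\theta_j-\theta_t)$. Then $\|B\|^2\le|J|D_t\le16W|J|$. Maximizing the quadratic $r_J$ over the subspace gives
$$R(a,t)=r_J(\theta_t)+\frac{\|H(a,t)-B\|^2}{2|J|}.$$
Since $(a-s)\|\theta_a-\theta_t\|^2\le2D_a+2D_t$, we have $\Psi_a(\theta_t)\le\kappa+16W$. So (6) gives $r_J(\theta_t)\le17W$. The last claim of Lemma 2 gives $r_J(\theta_t)\ge-D_t/4\ge-4W$. Now use
$$\tfrac12\|H\|^2-\|B\|^2\le\|H-B\|^2\le2\|H\|^2+2\|B\|^2.\qquad∎$$

*The sketch.* We use the Johnson–Lindenstrauss lemma with limited independence [20]. For $\gamma\in(0,\frac12)$ there is $\ell=O(\log(1/\gamma))$ with the following property. An $\ell\times d$ matrix with $O(\log(1/\gamma))$-wise independent uniform entries $\pm\ell^{-1/2}$ preserves the squared norm of any fixed vector within a factor $1\pm\frac13$, with probability at least $1-\gamma$. The matrix is specified by $O(\log(1/\gamma))$ numbers of $O(\log(d\ell))$ bits each.

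At the start of each epoch, draw a fresh such matrix with $\gamma=\delta/(4T^3)$, and multiply it by $\sqrt{3/2}$ to obtain $A$. The run does not depend on $A$. With probability at least $1-\delta/(2T)$, therefore,
$$\|x\|^2\le\|Ax\|^2\le2\|x\|^2\tag{9}$$
holds for all of the at most $2T^2$ vectors $\theta_j-\theta_t$ and $H(a,t)$ of the run.

Consider the ideal process that redraws each matrix until (9) holds. It agrees with the real process with probability at least $1-\delta/2$. It suffices to show that its monitors are valid, because C.2 then applies to it.

*The monitors.* Set $\hat D_t=\sum_{j=s}^{t-1}\|A(\theta_j-\theta_t)\|^2$. This is valid by (9).

For a start $a$, let $a_k=2^k\lceil a/2^k\rceil$ and $b_k=a_k+2^k$. The $b_k$ increase strictly, and $b_0=a+1$. For $t>a$, take the largest $k$ with $b_k\le t$, and define
$$\hat E(a,t)=\frac{\|AH(a_k,t)\|^2}{t-a_k},\qquad\hat R(a,t)=12\hat E^*(a,t)+33W .$$
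A star denotes the maximum over right endpoints in $(a,t]$.

Each interval $[a_j,a_{j+1})$ is either empty or equal to $[a_j,b_j)$. In the second case, $\|H(a_j,b_j)\|^2\le2^j\hat E(a,b_j)$. Hence
$$\|H(a,t)\|\le\sqrt{\hat E^*(a,t)}\Big(\sum_{j<k}2^{j/2}+\sqrt{t-a_k}\Big)\le(2+\sqrt2)\sqrt{(t-a)\hat E^*(a,t)},$$
and so $E^*\le12\hat E^*$.

Conversely, $a_k-a<2^k\le t-a_k$, which gives
$$\|H(a_k,t)\|^2\le2\|H(a,t)\|^2+2\|H(a,a_k)\|^2\le6(t-a_k)E^*(a,t).$$
So $\hat E^*\le12E^*$. Under the hypothesis of Lemma 8, we conclude that
$$R^*\le\hat R\le144(4R^*+48W)+33W\le c_0(R^*+W).$$
Thus the monitors are valid.

*Storage.* The point $a_k$ is used only while $t<b_{k+1}\le a_k+3\cdot2^k$. For each $k\le\log_2T$, it is therefore enough to keep $AH(s,c)$ at the three latest multiples $c$ of $2^k$, together with the current sum $AH(s,t)$.

The rules need only the first time at which $\hat R(a,\cdot)$ reaches a threshold. The future values of $\hat E(a,\cdot)$ depend on $a$ only through the current pair $(k,a_k)$. We can thus merge all starts that share a pair and have not yet reached the threshold, storing only their total weight. There are $O(\log T)$ pairs.

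Finally, $\hat D_t$ is computed from $\sum_jA\theta_j$ and $\sum_j\|A\theta_j\|^2$. The total storage is $O(\log T\log(T/\delta))$ numbers. This completes the proof of Theorem 2. ∎

## D Proofs of Theorems 3 and 4

On quadratic tasks, every operation in Definition 1 stays in the span of $\theta_t$ and $z_t$. Hence
$$\theta_{t+1}\in\operatorname{span}\{\theta_t,z_t\}.\tag{10}$$

Fix orthonormal vectors $\mathbf c,\mathbf v$. We use three kinds of tasks:

- *clean:* $z_t=\mathbf c$;
- *shifted:* $z_t=\mathbf c+\mathbf v$;
- *noisy:* $z_t=\mathbf c+\xi_t$, where $\xi_t$ is a unit vector orthogonal to $\mathbf c$ and $\theta_t$.

Both $\mathbf c$ and $\mathbf c+\mathbf v$ lie in $\Theta$. Regret against $\mathbf c$ is nonnegative on a clean task. Let $p_t\in[0,1]$ be the distance from $\mathbf c$ to $\operatorname{span}\{\theta_t\}$.

**Lemma 9.**

*(a) On a shifted task, the regret is at least $\frac12-\frac32p_t$ against $\mathbf c+\mathbf v$, and at least $-\frac32p_t$ against $\mathbf c$.*

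*(b) On $n$ consecutive noisy tasks beginning at time $t$, the regret against $\mathbf c$ is at least $\frac12\ln(1+np_t^2)$.*

*Proof.* (a) We have $\langle\theta_t,\mathbf v\rangle\le p_t\|\theta_t\|$, and therefore
$$f_t(\theta_t)=\tfrac12+\tfrac12\|\theta_t-\mathbf c\|^2-\langle\theta_t,\mathbf v\rangle\ge\tfrac12+\tfrac12(\|\theta_t\|-1)^2-p_t\|\theta_t\|\ge\tfrac12-p_t-\tfrac12p_t^2 .$$
The two comparators have losses $0$ and $\frac12$.

(b) A noisy task gives regret $\frac12\|\theta_t-\mathbf c\|^2\ge\frac12p_t^2$. For any reals $x,y$,
$$\|\mathbf c-x\theta_t-yz_t\|^2=\|(1-y)\mathbf c-x\theta_t\|^2+y^2\ge(1-y)^2p_t^2+y^2\ge\frac{p_t^2}{1+p_t^2}.$$
By (10), $p_{t+1}^2\ge p_t^2/(1+p_t^2)$. Iterating gives $p_{t+j}^2\ge p_t^2/(1+jp_t^2)$. Sum over $0\le j<n$ and compare with an integral. ∎

**Proof of Theorem 3.** Since $d\ge3$, a noisy task is always available. The adversary plays $\lfloor T/(73\tau^2)\rfloor$ blocks and then clean tasks. In each block it presents shifted tasks while $p_t<1/(6\tau)$. As soon as this condition fails, it presents $72\tau^2$ noisy tasks.

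If some block reaches $\tau$ shifted tasks, Lemma 9(a) gives regret at least $\tau/2-1/4\ge\tau/4$ on them. This is the first alternative.

Otherwise each block has length at most $73\tau^2$. By Lemma 9, its regret against $\mathbf c$ is at least $\frac12\ln3-\frac14>\frac14$. Summing over blocks gives the second alternative.

The choice $\tau=\lfloor(T/73)^{1/3}\rfloor$ yields $\Omega(T^{1/3})$. A deterministic learner can be simulated in advance. ∎

**Proof of Theorem 4.** Fix orthonormal vectors $\mathbf c,\mathbf v,\xi_1,\dots,\xi_T$. By (10) and $\theta_1=0$, each $\xi_t$ is orthogonal to $\theta_t$, whatever the learner does. Noisy tasks can therefore be chosen obliviously.

Assume that the first alternative fails for every fixed sequence. Put $n=\lceil T^{1/4}\rceil$ and $q=10/\ln n$. For large $T$ we have $q\le\frac12$ and $\tau\le n$.

Draw $\lfloor T/(n+\tau)\rfloor$ independent blocks, followed by clean tasks. A block passes through steps $j=0,\dots,\tau-1$. At each step, with probability $1-q$ it presents one shifted task and continues. With probability $q$ it presents $n$ noisy tasks and ends. It also ends after $\tau$ shifted tasks.

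The decision at a step is independent of the current model, and so of the current value $p$ of $p_t$. By Lemma 9, the tasks presented at that step have conditional expected regret against $\mathbf c$ at least
$$\frac q2\ln(1+np^2)-\frac32p\ \ge\ p-\frac52n^{-1/4}.\tag{11}$$
Indeed, if $p\ge n^{-1/4}$, the left side is at least $\frac q4\ln n-\frac32=1\ge p$. If $p<n^{-1/4}$, it is at least $-\frac32p\ge p-\frac52n^{-1/4}$.

Fix the tasks in all earlier blocks. Let $\bar p_j$ be the expectation of $p$, over the learner's randomness, after $j$ shifted tasks in the current block. Apply our assumption to a sequence that continues with $\tau$ shifted tasks. Lemma 9(a) gives $\sum_{j<\tau}(\frac12-\frac32\bar p_j)\le\frac\tau4$, that is,
$$\sum_{j<\tau}\bar p_j\ge\frac\tau6 .$$

Step $j$ is reached independently of the learner, with probability
$$(1-q)^j\ge e^{-2q\tau}\ge n^{-1/8},$$
because $\tau\le(\ln T)^2/2560\le(\ln n)^2/160$. By (11), for large $T$ each block has expected regret against $\mathbf c$ at least
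$$\tau\Big(\frac16n^{-1/8}-\frac52n^{-1/4}\Big)\ge\frac1{12}n^{-1/8}.$$

There are at least $T/(3n)$ blocks. The total expected regret is thus at least $Tn^{-9/8}/36=\Omega(T^{23/32})$, which exceeds $T^{2/3}$ for large $T$. Some fixed sequence in the support attains at least this value. ∎
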